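# VARIATIONAL INEQUALITY PROBLEMS OVER PRODUCT SETS WITH CARTESIAN QUASI-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of quasi-monotone operators need not be quasi-monotone. It does keep a weaker property: for any two distinct points, the quasi-monotonicity implication holds in at least one coordinate in which they differ. We ask whether this property, which we call *Cartesian quasi-monotonicity*, is enough to solve a variational inequality over a finite product of weakly compact convex subsets of Banach spaces. We prove that it is, provided that the operator has nonempty convex weak-star compact values, is upper semicontinuous on finite-dimensional sections, and has no component value that is constant on the corresponding factor. No compactness or weak continuity of the coupling is assumed. It follows that, under the same continuity assumption and without the last condition, the Browder–Minty theorem extends from monotone operators to $P_0$-operators. Counterexamples show that the last condition cannot be dropped in the quasi-monotone case, and that the results fail for moving constraint sets. The proof uses a new tool, *coherent selections* of Galerkin solutions.

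**Key words.** variational inequality, product sets, quasi-monotone operator, $P_0$-function, Browder–Minty theorem, Galerkin method

**AMS subject classifications.** 49J40, 47H05, 47J20

## 1. Introduction.

The basic existence theorem for variational inequalities in infinite dimensions is due to Browder [6] and to Hartman and Stampacchia [15]. A monotone operator that is continuous on finite-dimensional sections has a solution on every weakly compact convex set. Monotonicity was later weakened to quasi-monotonicity by Hadjisavvas and Schaible [14] and by Aussel and Hadjisavvas [5].

In games and in systems of inequalities the constraint set is a product $C=\prod C_i$ and the operator has components $T_i$. Hypotheses that add up the components are poorly suited to this situation. Indeed, a product of uncoupled quasi-monotone operators is quasi-monotone only under restrictive conditions (see [9] and [4, Example 1]).

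Two remedies have been developed. The first restores a global inequality. Following Rosen [19], Konnov [17] multiplies the components by suitable positive constants. This approach is extended in [1] and, for pseudomonotonicity in the sense of Brezis, in [2]. Pairs of inequalities coupled through a single functional are treated in [8]. The second remedy is that of Aussel, Cao Van, and Salas [4]. They require quasi-monotonicity of each component in its own variable only, and they allow moving constraints. In exchange they assume weak *net-lower sign-continuity*, which restricts how a component reacts to weak convergence of the other variables.

The example in [4] suggests a different question. *What is left of quasi-monotonicity after taking a product, and is that remainder enough for existence?* The remainder is a sign version of the $P_0$-property of Moré and Rheinboldt [18]. That property has a rich finite-dimensional theory (see [12, section 3.5]), and nonmonotone existence in $\mathbb R^m$ is still being studied [3]. In finite dimensions, however, existence on compact sets already follows from Brouwer's theorem. We have found no infinite-dimensional existence theorem for general $P_0$-operators. The closest result known to us is the fixed point theorem of Ćwiszewski and Kryszewski [10], in which the coupling is controlled by a constant nonnegative matrix.

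Here we answer the question positively for operators that are upper semicontinuous on finite-dimensional sections and have nondegenerate components (Theorem 2.4). We deduce existence for all $P_0$-operators with this continuity (Theorem 2.5). For such operators the Minty problem may have no solution and the solution set may fail to be weakly closed, so the usual passage to a weak limit is unavailable.

Section 2 introduces the class of operators and states the two theorems. Section 3 constructs coherent selections. Section 4 proves the existence results and shows that three natural extensions are false. Section 5 contains closing remarks.

## 2. Preliminaries and statement of the problem.

### 2.1. Notation and finite-dimensional facts.

Let $I=\{1,\dots,n\}$. For $i\in I$, let $X_i$ be a real Banach space and $C_i\subseteq X_i$ a nonempty convex set. We put $X=\prod X_i$, with the maximum norm, $X^*=\prod X_i^*$, and $C=\prod C_i$. Given maps $T_i:C\rightrightarrows X_i^*$, we write $T(x)=\prod T_i(x)$ and denote the graph of $T$ by $\operatorname{Gr}T$. The maps $T_i(\cdot,x_{-i})$ obtained by fixing the other variables are the *component operators*.

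We write $B(p,\delta)$ for an open ball, $d(\cdot,A)$ for the distance to $A$, and $\operatorname{aff}A$ for the affine hull. Two sets *agree near* $p$ if they have the same intersection with some ball $B(p,\delta)$. For $x,y\in X$ we set
$$D(x,y):=\{i\in I: x_i\ne y_i\}.$$

Let $F=\prod F_i\subseteq C$. A *solution pair on* $F$ is a pair $(x,x^*)\in\operatorname{Gr}T$ such that $x\in F$ and
$$\langle x^*,y-x\rangle\ge0\qquad\forall y\in F.$$
Equivalently, $x_i$ minimizes $x_i^*$ on $F_i$ for each $i$. The set of such points $x$ is denoted by $S(T,F)$.

A *cell* is a product $F=\prod F_i$ of nonempty finite-dimensional compact convex sets $F_i\subseteq C_i$. The family $\mathcal F$ of all cells is directed by inclusion.

**DEFINITION 2.1.** *The operator $T$ is*

(i) finitely upper semicontinuous *if it has nonempty convex $w^*$-compact values and its restriction to each cell is norm-to-$w^*$ upper semicontinuous;*

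(ii) nondegenerate *if, for all $x\in C$ and $i\in I$, no element of $T_i(x)$ is constant on $C_i$.*

If the sets $C_i$ have interior points, (ii) just says that $0\notin T_i(x)$. The same exclusion of zero is built into the local upper sign-continuity used in [4].

We use three standard facts, the first two for finitely upper semicontinuous $T$.

- **(F1)** The part of $\operatorname{Gr}T$ lying over a cell is compact for the product of the norm and $w^*$ topologies.
- **(F2)** Every cell carries a solution pair. This is the finite-dimensional existence theorem for upper semicontinuous maps with nonempty compact convex values [7, Theorem 6], applied to the restrictions of the functionals to the span of the cell.
- **(F3)** If $V\subseteq X_i$ is a finite-dimensional subspace, the duality product is jointly continuous on $(X_i^*,w^*)\times V$. To see this, expand in a basis of $V$.

### 2.2. Cartesian quasi-monotone operators.

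We say that $(x,x^*),(y,y^*)\in\operatorname{Gr}T$ are *opposed in coordinate* $i$ if
$$\langle x_i^*,y_i-x_i\rangle>0\quad\text{and}\quad\langle y_i^*,x_i-y_i\rangle>0. \tag{2.1}$$
For $n=1$, quasi-monotonicity means that no two elements of the graph are opposed.

**DEFINITION 2.2.** *The operator $T$ is*

(i) Cartesian quasi-monotone *if, for all $(x,x^*),(y,y^*)\in\operatorname{Gr}T$ with $x\ne y$, there is $i\in D(x,y)$ in which they are not opposed;*

(ii) *a* $P_0$-operator *if, for all such pairs, there is $i\in D(x,y)$ with $\langle y_i^*-x_i^*,y_i-x_i\rangle\ge0$.*

Part (ii) is the usual definition [12, 18], read in Banach spaces. Monotone operators are $P_0$-operators, and $P_0$-operators are Cartesian quasi-monotone. Taking $D(x,y)=\{i\}$ shows that the component operators are quasi-monotone in case (i) and monotone in case (ii).

**PROPOSITION 2.3.** *The operator $T$ is Cartesian quasi-monotone in each of the following cases:*

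(i) *$T$ is quasi-monotone on $C$;*

(ii) *the component operators are quasi-monotone and $T_i(x)$ depends only on $x_1,\dots,x_i$ (if they are monotone, $T$ is even a $P_0$-operator);*

(iii) *$T_i(x)=w_i(x)U_i(x)$, where $U$ is Cartesian quasi-monotone and the $w_i$ are arbitrary positive functions;*

(iv) *$n=2$ and $T=(\nabla_1L,-\nabla_2L)$, where $L$ is differentiable, quasi-convex in $x_1$, and quasi-concave in $x_2$.*

*Proof.* Suppose that two elements of the graph with $x\neq y$ are opposed in every coordinate of $D(x,y)$. In case (i), summing (2.1) contradicts quasi-monotonicity. Both claims in (ii) follow by considering the least index in $D(x,y)$. Case (iii) holds because (2.1) involves only signs.

In case (iv), recall that a differentiable quasi-convex function $h$ satisfies $h(q)>h(p)$ whenever $\langle\nabla h(p),q-p\rangle>0$. This excludes $D(x,y)=\{1\}$ and $D(x,y)=\{2\}$. For $D(x,y)=\{1,2\}$ it gives the impossible chain
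$$L(y_1,x_2)>L(x_1,x_2)>L(x_1,y_2)>L(y_1,y_2)>L(y_1,x_2).\qquad\square$$

Case (ii) contains every product of uncoupled quasi-monotone operators, including [4, Example 1]. The class also contains operators in which all variables interact nonlinearly, as in systems of Kirchhoff type.

*Example 1.* Let $A:\mathbb R^n_+\to\mathbb R^n_+$ be a $P_0$-function, let $h_i:X_i\to\mathbb R_+$ be convex and continuous, and let $U_i:C_i\to X_i^*$ be monotone. Then
$$T_i(x)=U_i(x_i)+A_i\big(h_1(x_1),\dots,h_n(x_n)\big)\,\partial h_i(x_i)$$
defines a $P_0$-operator.

*Proof.* Put $r_i=h_i(x_i)$ and $t_i=h_i(y_i)$. The subgradient inequality gives
$$\langle y_i^*-x_i^*,y_i-x_i\rangle\ge(A_i(t)-A_i(r))(t_i-r_i).$$
If $r\ne t$, use the index provided by $A$. Otherwise any index in $D(x,y)$ works. $\square$

In the remaining examples, $\mathbb B$ is the closed unit ball of $\ell^2$ and $(b_m)_{m\ge0}$ is the canonical basis. The next one shows why the classical arguments do not apply.

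*Example 2.* Let $C=\mathbb B\times[0,1]$ and $T(x)=(0,\;x_2-\|x_1\|)$. Then $T$ is a Lipschitz $P_0$-operator and $S(T,C)$ is not weakly closed. Moreover, no $x\in C$ satisfies the Minty inequality $\langle T(y),y-x\rangle\ge0$ for all $y\in C$, even after multiplying the components by positive weights.

*Proof.* Proposition 2.3(ii) applies. The solutions $(b_m,1)$ converge weakly to $(0,1)$, which is not a solution. Given $x$, choose $y_2\in\,]0,1[$ different from $x_2$. Then $(y_2-\|y_1\|)(y_2-x_2)$ is negative either for $y_1=0$ or for $y_1=b_0$. $\square$

Our main results are the following. They are proved in section 4.

**THEOREM 2.4.** *For each $i\in I$, let $C_i$ be a nonempty weakly compact convex subset of $X_i$. Assume that $T$ is*

(i) *finitely upper semicontinuous;*

(ii) *nondegenerate;*

(iii) *Cartesian quasi-monotone.*

*Then $S(T,C)$ is nonempty.*

**THEOREM 2.5.** *For each $i\in I$, let $C_i$ be a nonempty weakly compact convex subset of $X_i$. If $T$ is a finitely upper semicontinuous $P_0$-operator, then $S(T,C)$ is nonempty.*

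The proof starts from the Galerkin method of [6, 15], but a weak limit of Galerkin solutions is not used as a candidate solution. It serves instead to choose new Galerkin solutions, in which one more coordinate is confined to a fixed finite-dimensional set. After $n$ rounds all coordinates are confined, and finite-dimensional compactness concludes.

Two ingredients are borrowed. Obtaining strict inequalities from interior points is the idea of [4, Lemma 3.7(iii)]; see also [14]. Breaking ties by a strictly convex term is a geometric form of Tikhonov regularization, studied for $P_0$-functions in [11].

## 3. Coherent selections of Galerkin solutions.

Throughout this section the hypotheses of Theorem 2.4 are in force. Weakly compact sets are bounded, so we may rescale the norms and assume that $\operatorname{diam}C_i\le1$ for all $i$.

### 3.1. Deformations of cells and their limits.

For each cell $E$ and each $i$, fix a point $c_i^E$ in the relative interior of $E_i$, and consider the gauge
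$$g_i^E(v):=\inf\{t>0: v-c_i^E\in t(E_i-c_i^E)\},\qquad v\in\operatorname{aff}E_i.$$
It is convex and continuous, and $E_i=\{g_i^E\le1\}$.

A *profile* is a family of convex functions $\varphi_i^{E,\eta}:\operatorname{aff}E_i\to[0,\infty[$, indexed by $i\in I$, $E\in\mathcal F$, and $\eta\in\,]0,1[$, such that $\varphi_i^{E,\eta}\le1$ on $E_i$. Given a profile and cells $F\subseteq E$, define $F^{E,\eta}=\prod F_i^{E,\eta}$ by
$$F_i^{E,\eta}:=\left\{v\in\operatorname{aff}E_i:\ \begin{array}{l} g_i^E(v)+\eta^2\varphi_i^{E,\eta}(v)\le1,\\[2pt] d(v,F_i)+\eta^2\varphi_i^{E,\eta}(v)\le2\eta\end{array}\right\}. \tag{3.1}$$

**LEMMA 3.1.** *Fix a profile. Let $F\subseteq G\subseteq E$ be cells and let $\eta\in\,]0,1[$.*

(i) *$F^{E,\eta}$ is a cell and $F^{E,\eta}\subseteq G^{E,\eta}\subseteq E$. The Hausdorff distance between $F_i^{E,\eta}$ and $F_i$ is at most $2\eta$.*

(ii) *Let $\xi\in X_i^*$ be nonconstant on $E_i$, and let $u$ minimize $\xi$ on $F_i^{E,\eta}$. If $v\in F_i^{E,\eta}$ satisfies*
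$$\varphi_i^{E,\eta}\Big(\frac{u+v}2\Big)<\frac{\varphi_i^{E,\eta}(u)+\varphi_i^{E,\eta}(v)}2,$$
*then $\langle\xi,v-u\rangle>0$.*

(iii) *If $F_i$ and $G_i$ agree near $p\in F_i$, there is $\delta>0$, independent of $E$ and $\eta$, such that $F_i^{E,\eta}\cap B(p,\delta)=G_i^{E,\eta}\cap B(p,\delta)$.*

*Proof.* (i) The set (3.1) is closed, convex, contained in $E_i$, and within distance $2\eta$ of $F_i$. It grows with $F_i$.

For $p\in F_i$ put $p'=p+\eta^2(c_i^E-p)\in E_i$. Then $g_i^E(p')\le1-\eta^2$, $\|p'-p\|\le\eta^2$, and $\varphi_i^{E,\eta}(p')\le1$. Hence $p'\in F_i^{E,\eta}$. This proves nonemptiness and the distance bound.

(ii) The midpoint $(u+v)/2$ satisfies both inequalities in (3.1) strictly. It is therefore an interior point of $F_i^{E,\eta}$ relative to $\operatorname{aff}E_i$. A nonconstant affine function has no minimum at such a point, so $\langle\xi,(u+v)/2\rangle>\langle\xi,u\rangle$.

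(iii) Choose $\delta$ with $F_i\cap B(p,2\delta)=G_i\cap B(p,2\delta)$. For $v\in B(p,\delta)$, every nearest point to $v$ in $G_i$ lies in $B(p,2\delta)$, and hence in $F_i$. Thus $d(v,F_i)=d(v,G_i)$ on $B(p,\delta)$. $\square$

We will let first $\eta$ tend to $0$ and then $E$ exhaust $C$. Fix an ultrafilter $\mathcal U$ on $\mathcal F$ containing all the sets $\{E:E\supseteq F\}$, and an ultrafilter $\mathcal V$ on $]0,1[$ converging to $0$. Let $\mathcal W$ be the ultrafilter consisting of the sets $Z\subseteq\mathcal F\times\,]0,1[$ such that
$$\big\{E:\{\eta:(E,\eta)\in Z\}\in\mathcal V\big\}\in\mathcal U.$$

A statement holds for *almost all* $(E,\eta)$ if it holds on a member of $\mathcal W$. A function with finitely many values is constant for almost all $(E,\eta)$. An iterated limit $\lim_{\mathcal U}\lim_{\mathcal V}$ is also a limit along $\mathcal W$. Limits of pairs in $X\times X^*$ refer to the topology in (F1).

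**LEMMA 3.2.** *Fix a profile and a cell $F$. For all $E\supseteq F$ and all $\eta$, let $(u,u^*)$ be a solution pair on $F^{E,\eta}$, the dependence on $(E,\eta)$ being understood.*

(i) *The pairs $(u,u^*)$ converge along $\mathcal W$ to a solution pair $(x,x^*)$ on $F$.*

(ii) *For almost all $(E,\eta)$, each $u_i^*$ is nonconstant on $E_i$.*

(iii) *If $(v,v^*)$ is a second such family, for a cell $G$ and with limit $(y,y^*)$, then*
$$\lim_{\mathcal W}\langle u_i^*,u_i-v_i\rangle=\langle x_i^*,x_i-y_i\rangle\qquad\forall i\in I.$$

*Proof.* (i) Fix $E\supseteq F$. By (F1) for the cell $E$, the limit $(x^E,x^{*E})=\lim_{\mathcal V}(u,u^*)$ exists. By Lemma 3.1(i), $x^E\in F$, and each $p\in F$ is a limit of points $p^\eta\in F^{E,\eta}$. Using (F3), we pass to the limit in $\langle u^*,p^\eta-u\rangle\ge0$ and find that $(x^E,x^{*E})$ is a solution pair on $F$.

By (F1) and (F3), the solution pairs on $F$ form a compact set. The limit along $\mathcal U$ therefore exists and is one of them.

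(ii) By nondegeneracy there are $p,q\in C_i$ with $\langle x_i^*,p-q\rangle\ne0$. For almost all $(E,\eta)$ we have $p,q\in E_i$ and $\langle u_i^*,p-q\rangle\ne0$.

(iii) Apply (F3) in the span of $E_i$ for the inner limit, and in the span of $F_i\cup G_i$ for the outer limit. $\square$

### 3.2. Selections of increasing rank.

**DEFINITION 3.3.** *Let $0\le r\le n$. A* coherent selection of rank $r$ *consists of a cell $Q$, called its base, and, for each cell $F\supseteq Q$, a solution pair $(s(F),s^*(F))$ on $F$ and a set $J(F)\subseteq I$ with $r$ elements. These must satisfy the following conditions.*

(a) *$s_j(F)\in Q_j$ for every $j\in J(F)$.*

(b) *Let $Q\subseteq F\subseteq G$ be cells and let $M\subseteq I\setminus J(F)$ be nonempty. If $F_i$ and $G_i$ agree near $s_i(F)$ for every $i\in I\setminus(M\cup J(F))$, then*
$$\max_{i\in M}\ \langle s_i^*(F),\,s_i(F)-s_i(G)\rangle\ge0. \tag{3.2}$$

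Condition (b) says that a Minty-type inequality holds in some coordinate. That coordinate can be found outside the confined ones, and outside those whose constraint is locally unchanged in passing from $F$ to $G$. Note that $J(F)$ may depend on $F$.

**PROPOSITION 3.4.** *There exists a coherent selection of rank $0$.*

*Proof.* Let $Q$ be any cell and put $J(F)=\emptyset$. Take a profile of strictly convex functions, for instance small multiples of a squared Euclidean norm on the span of $E_i$. By (F2), choose a solution pair on each $F^{E,\eta}$, and let $(s(F),s^*(F))$ be the limit given by Lemma 3.2. Only (b) needs proof.

Let $F,G,M$ be as in (b). Denote the chosen pairs on $F^{E,\eta}$ and $G^{E,\eta}$ by $(u,u^*)$ and $(v,v^*)$. By Lemmas 3.1(iii) and 3.2, the following hold for almost all $(E,\eta)$:

1. $E\supseteq G$, and all $u_i^*$ and $v_i^*$ are nonconstant on $E_i$;
2. for $i\notin M$, the sets $F_i^{E,\eta}$ and $G_i^{E,\eta}$ agree near $u_i$.

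Fix such $(E,\eta)$. We claim that
$$\max_{i\in M}\langle u_i^*,u_i-v_i\rangle\ge0. \tag{3.3}$$
This is clear if $u=v$, so assume $u\ne v$. Since $u\in G^{E,\eta}$, Lemma 3.1(ii) applied to $G$ gives
$$\langle v_i^*,u_i-v_i\rangle>0\qquad\forall i\in D(u,v). \tag{3.4}$$

For $i\notin M$, property 2 makes $u_i$ a local, and hence global, minimizer of $u_i^*$ on $G_i^{E,\eta}$. If also $i\in D(u,v)$, Lemma 3.1(ii) gives $\langle u_i^*,v_i-u_i\rangle>0$. The two pairs are thus opposed in every coordinate of $D(u,v)\setminus M$.

By Cartesian quasi-monotonicity they are not opposed in some $i\in D(u,v)$. This index belongs to $M$, and (3.4) forces $\langle u_i^*,u_i-v_i\rangle\ge0$. This proves (3.3), and (3.2) follows by Lemma 3.2(iii). $\square$

The next proposition is the central step.

**PROPOSITION 3.5.** *If there exists a coherent selection of rank $r<n$, then there exists one of rank $r+1$.*

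*Proof.* Let $(Q,s,s^*,J)$ have rank $r$.

*Step 1: the new base.* Since $C$ is weakly compact, the points $s(G)$ have a weak limit $a\in C$ along $\mathcal U$. Fix a cell $F\supseteq Q$. With $M=I\setminus J(F)$, the agreement hypothesis in (b) is void, so (3.2) holds for all $G\supseteq F$. Its left-hand side is weakly continuous in $s(G)$. Therefore
$$\max_{i\notin J(F)}\langle s_i^*(F),\,s_i(F)-a_i\rangle\ge0\qquad\text{for every cell }F\supseteq Q. \tag{3.5}$$
Put $R_i=\operatorname{conv}(Q_i\cup\{a_i\})$. The new base is $R=\prod R_i$.

*Step 2: the new selection.* From now on use the profile
$$\varphi_i^{E,\eta}(v)=\max\{d(v,R_i)-\eta,\,0\}.$$
If $R\subseteq F\subseteq E$, then (3.1) shows that $R\subseteq F^{E,\eta}$. In particular $F^{E,\eta}\supseteq Q$, and we may set
$$(u,u^*):=\big(s(F^{E,\eta}),\,s^*(F^{E,\eta})\big).$$
Let $(\tilde s(F),\tilde s^*(F))$ be the limit of these pairs along $\mathcal W$. By Lemma 3.2 it is a solution pair on $F$.

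*Step 3: one more coordinate is confined.* Apply (3.5) to the cell $F^{E,\eta}$. As $I$ is finite, there are a set $J_0\subseteq I$ and an index $k\notin J_0$, depending only on $F$, such that
$$J(F^{E,\eta})=J_0\quad\text{and}\quad\langle u_k^*,a_k-u_k\rangle\le0 \tag{3.6}$$
for almost all $(E,\eta)$. We claim that
$$d(u_k,R_k)\le\eta\qquad\text{for almost all }(E,\eta). \tag{3.7}$$

By Lemma 3.2(ii), it suffices to consider $(E,\eta)$ for which (3.6) holds and $u_k^*$ is nonconstant on $E_k$. Suppose that $t:=d(u_k,R_k)>\eta$. Since $a_k\in R_k$, the midpoint of $u_k$ and $a_k$ is at distance at most $t/2$ from $R_k$. Hence
$$\varphi_k^{E,\eta}\Big(\frac{u_k+a_k}2\Big)\le\max\Big\{\frac t2-\eta,0\Big\}<\frac{t-\eta}2=\frac{\varphi_k^{E,\eta}(u_k)+\varphi_k^{E,\eta}(a_k)}2.$$
As $a_k\in F_k^{E,\eta}$, Lemma 3.1(ii) gives $\langle u_k^*,a_k-u_k\rangle>0$, contrary to (3.6). This proves (3.7).

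Set $\tilde J(F)=J_0\cup\{k\}$. For $j\in J_0$ we have $u_j\in Q_j\subseteq R_j$ for almost all $(E,\eta)$. Together with (3.7), this gives $\tilde s_j(F)\in R_j$ for all $j\in\tilde J(F)$, which is (a).

*Step 4: coherence.* Let $R\subseteq F\subseteq G$, and let $M\subseteq I\setminus\tilde J(F)$ be nonempty. Assume that $F_i$ and $G_i$ agree near $\tilde s_i(F)$ for all $i\notin M\cup\tilde J(F)$. Keep $u,u^*,J_0,k$ for $F$, and put $v=s(G^{E,\eta})$. We check that, for almost all $(E,\eta)$,
$$F_i^{E,\eta}\text{ and }G_i^{E,\eta}\text{ agree near }u_i\qquad\forall i\notin M\cup J_0. \tag{3.8}$$

For $i\ne k$ this follows from Lemma 3.1(iii), because $u_i\to\tilde s_i(F)$ in norm. For $i=k$, (3.7) gives
$$\varphi_k^{E,\eta}(u_k)=0\quad\text{and}\quad d(u_k,G_k)\le d(u_k,F_k)\le\eta<2\eta.$$
The second inequality in (3.1) is therefore strict at $u_k$, for both $F$ and $G$. Near $u_k$ both sets are described by the first inequality alone, which involves neither $F$ nor $G$. This proves (3.8).

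By (3.6) and (3.8), condition (b) of the old selection applies to $Q\subseteq F^{E,\eta}\subseteq G^{E,\eta}$ and the same set $M$. It gives $\max_{i\in M}\langle u_i^*,u_i-v_i\rangle\ge0$ for almost all $(E,\eta)$. Lemma 3.2(iii) then yields (3.2) for the new selection. $\square$

## 4. Existence results.

### 4.1. Existence for nondegenerate Cartesian quasi-monotone operators.

*Proof of Theorem 2.4.* Propositions 3.4 and 3.5 give a coherent selection of rank $n$. Let $Q$ be its base. By (a), $s(F)\in Q$ for every cell $F\supseteq Q$. By (F1), the pairs $(s(F),s^*(F))$ converge along $\mathcal U$ to some $(x,x^*)\in\operatorname{Gr}T$.

Let $y\in C$. For every cell $F$ containing $Q$ and $y$ we have $\langle s^*(F),y-s(F)\rangle\ge0$. The vectors $y-s(F)$ lie in one finite-dimensional space, so (F3) gives $\langle x^*,y-x\rangle\ge0$. $\square$

### 4.2. Existence for $P_0$-operators.

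A $P_0$-operator can be made nondegenerate by adding one real variable to each factor. Define its *lift* by
$$\hat C_i=C_i\times[0,1],\qquad \hat T_i\big((x_j,t_j)_{j\in I}\big)=T_i(x)\times\{1\}.$$

**LEMMA 4.1.** *If $T$ is a $P_0$-operator, then $\hat T$ is a nondegenerate $P_0$-operator on $\hat C=\prod\hat C_i$. If $(x_j,t_j)_{j\in I}\in S(\hat T,\hat C)$, then $x\in S(T,C)$.*

*Proof.* The functional $(x_i^*,1)$ is nonconstant in the added variable. For two elements of $\operatorname{Gr}\hat T$ lying over $x$ and $y$, the $i$th product in Definition 2.2(ii) equals $\langle y_i^*-x_i^*,y_i-x_i\rangle$. If $x\ne y$, use the index provided by $T$. If $x=y$, all these products vanish, and any coordinate in which the lifted points differ will do. For the last assertion, test with points having the same $t_j$. $\square$

*Proof of Theorem 2.5.* The sets $\hat C_i$ are weakly compact and convex, and $\hat T$ is finitely upper semicontinuous. Apply Theorem 2.4 and Lemma 4.1. $\square$

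The first consequence is a Browder–Minty theorem in which both monotonicity and coercivity are required in only one coordinate at a time.

**COROLLARY 4.2.** *Let the spaces $X_i$ be reflexive, the sets $C_i$ closed, and $T$ a finitely upper semicontinuous $P_0$-operator.*

(a) *Suppose that there are $z\in C$ and $\rho>0$ such that $\max_i\langle x_i^*,x_i-z_i\rangle>0$ for all $(x,x^*)\in\operatorname{Gr}T$ with $\|x-z\|=\rho$. Then $S(T,C)$ is nonempty.*

(b) *Suppose that $C=X$ and*
$$\lim_{\|x\|\to\infty}\ \inf_{x^*\in T(x)}\frac{\max_i\langle x_i^*,x_i\rangle}{\|x\|}=+\infty.$$
*Then $T(X)=X^*$.*

*Proof.* (a) Theorem 2.5 gives a solution pair $(x,x^*)$ on the product set $\{y\in C:\|y-z\|\le\rho\}$. Then $\langle x_i^*,x_i-z_i\rangle\le0$ for all $i$, so $\|x-z\|<\rho$. Each $x_i$ is thus a local, and hence global, minimizer of $x_i^*$ on $C_i$.

(b) For $\xi\in X^*$, apply (a) to $T-\xi$ with $z=0$ and $\rho$ large. $\square$

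The $P_0$-property can be checked point by point. This allows the weights in conditions of Rosen's type [17, 19] to depend arbitrarily on the point.

**COROLLARY 4.3.** *Let the sets $C_i$ be weakly compact, and let $T$ be single valued and Fréchet differentiable on an open set containing $C$. Assume that for every $x\in C$ and every $h\in X\setminus\{0\}$ there is $i$ with*
$$h_i\ne0\quad\text{and}\quad\langle T_i'(x)h,h_i\rangle\ge0.$$
*Then $S(T,C)$ is nonempty. The assumption holds in particular if, for each $x\in C$, there are weights $w_i(x)>0$ such that*
$$\sum_{i\in I}w_i(x)\langle T_i'(x)h,h_i\rangle\ge0\qquad\forall h\in X.$$

*Proof.* We follow the finite-dimensional argument of [18], using this result of Gale and Nikaidô [13, Theorems 2 and 3]. Let $f$ be differentiable on a closed rectangle in $\mathbb R^m$, and suppose that each of its Jacobian matrices $A$ satisfies $\max_i\sigma_i(A\sigma)_i>0$ for all $\sigma\neq0$. Then $t\ge t'$ and $f(t)\le f(t')$, both understood coordinatewise, imply $t=t'$.

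Fix $x\ne y$ in $C$ and $\varepsilon>0$, and put $h=y-x$ and $D=D(x,y)$. For $t\in\mathbb R^D$, let $t\cdot h$ have coordinates $t_jh_j$ for $j\in D$ and $0$ otherwise. On $[0,1]^D$ define
$$f_i(t)=\langle T_i(x+t\cdot h),h_i\rangle+\varepsilon t_i,\qquad i\in D.$$
The Jacobian $A$ at $t$ satisfies
$$\sigma_i(A\sigma)_i=\langle T_i'(x+t\cdot h)(\sigma\cdot h),\sigma_ih_i\rangle+\varepsilon\sigma_i^2,$$
which is positive for some $i$ when $\sigma\ne0$. Hence $f_i(1,\dots,1)>f_i(0)$ for some $i\in D$, that is, $\langle T_i(y)-T_i(x),h_i\rangle>-\varepsilon$. Letting $\varepsilon\to0$ shows that $T$ is a $P_0$-operator, and Theorem 2.5 applies. $\square$

If $T_i=\nabla_{x_i}\theta_i$ for cost functions $\theta_i$, monotonicity of the component operators makes each $\theta_i$ convex in $x_i$. The solutions in Corollary 4.3 are then Nash equilibria.

**COROLLARY 4.4.** *Let the $C_i$ be nonempty bounded closed convex subsets of Hilbert spaces, and let $f:C\to C$ be continuous. Assume that for all $x\ne y$ there is $i\in D(x,y)$ with $\|f_i(x)-f_i(y)\|\le\|x_i-y_i\|$. Then $f$ has a fixed point.*

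*Proof.* By the Cauchy–Schwarz inequality, $T(x)=x-f(x)$ is a $P_0$-operator. Take $x\in S(T,C)$ and test with $y=f(x)$. $\square$

*Remark 4.5.* In [10, Theorem 3.4] it is assumed that $\|f_i(x)-f_i(y)\|\le\sum_ja_{ij}\|x_j-y_j\|$ for a nonnegative matrix $A$ of spectral radius at most $1$. This implies the hypothesis of Corollary 4.4. Otherwise the nonzero vector $\delta=(\|x_j-y_j\|)_j$ would satisfy $A\delta\ge(1+\varepsilon)\delta$ for some $\varepsilon>0$, forcing the spectral radius above $1$. Corollary 4.4 thus extends that theorem for product sets in Hilbert spaces. The theorem of [10] also covers nonproduct sets and spaces with normal structure, which ours does not.

### 4.3. Limits of the existence results.

We first show that nondegeneracy cannot be removed from Theorem 2.4. This contrasts with the case $n=1$, where a degenerate value gives a solution at once.

Set $e(0)=0$. For $t>0$ write $1/t=m+\tau$, with $m\ge0$ an integer and $0\le\tau<1$, and set
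$$e(t)=\cos(\pi\tau/2)\,b_m+\sin(\pi\tau/2)\,b_{m+1}.$$
Then $\|e(t)\|=1$ for $t>0$. Let $N$ be the diagonal operator given by $Nb_m=2^{-m}b_m$. The map $t\mapsto Ne(t)$ is norm continuous on $[0,\infty[$. Since $\langle Nh,h\rangle>0$ for $h\ne0$, testing with $q$ shows that
$$p,q\in\mathbb B\ \text{ and }\ p\text{ minimizes }N(p-q)\text{ on }\mathbb B\quad\Longrightarrow\quad p=q. \tag{4.1}$$
The same holds with the identity in place of $N$.

*Example 3.* Let $\kappa:\mathbb B\to\mathbb B$ be a continuous map without fixed points [13]. Put $\alpha(p)=\max\{\frac12-\|p\|,0\}$ and $\beta(p)=\max\{\|p\|-\frac12,0\}$. On $C=\mathbb B^3$ define
$$T_1(x)=\alpha(x_3)(x_1-\kappa(x_2)),\qquad T_2(x)=\beta(x_3)(x_2-x_1),$$
$$T_3(x)=N\big(x_3-e(\|x_1-x_2\|)\big).$$
Then $T$ is norm continuous and Cartesian quasi-monotone, but $S(T,C)=\emptyset$.

*Proof.* Suppose that the graph elements over $x\ne y$ are opposed in every coordinate of $D(x,y)$. If $1\in D(x,y)$, then $\alpha(x_3)$ and $\alpha(y_3)$ are positive. Hence $T_2(x)=0$, which forces $x_2=y_2$. Dividing the inequalities (2.1) for $i=1$ by these positive numbers and adding them gives $-\|x_1-y_1\|^2>0$, which is absurd. The case $2\in D(x,y)$ is excluded in the same way. So $D(x,y)=\{3\}$, contradicting the monotonicity of $N$.

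Now let $x$ be a solution. By (4.1), $x_3=e(\|x_1-x_2\|)$. If $x_1=x_2$, then $\alpha(x_3)>0$, so $x_1=\kappa(x_2)=\kappa(x_1)$. If $x_1\ne x_2$, then $\beta(x_3)>0$, so $x_2=x_1$. Both cases are impossible. $\square$

Next consider the quasi-variational inequality, which asks for $x$ with $x\in S(T,K(x))$. A single moving scalar bound already destroys existence.

*Example 4.* On $C=[0,2]\times\mathbb B\times[0,1]$ let
$$T(x)=\big(1,\ N(x_2-e(x_1)),\ x_3-\|x_2\|\big),\qquad K(x)=[1-x_3,2]\times\mathbb B\times[0,1].$$
Then $T$ is a norm continuous $P_0$-operator, and no $x$ belongs to $S(T,K(x))$.

*Proof.* Proposition 2.3(ii) gives the $P_0$-property. A solution would satisfy $x_1=1-x_3$, $x_2=e(x_1)$, and $x_3=\|x_2\|$. Thus $x_1=1-\|e(x_1)\|$, which fails both for $x_1=0$ and for $x_1>0$. $\square$

Finally, continuity of the component operators alone is insufficient, even in the plane.

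*Example 5.* On $C=[0,1]^2$ let $T(x)=(x_2-\frac12,\ x_2-\operatorname{sgn}x_1)$, where $\operatorname{sgn}0=0$. Then $T$ is a $P_0$-operator with continuous component operators, and $S(T,C)=\emptyset$.

*Proof.* Let $h=y-x\ne0$. Index $1$ satisfies Definition 2.2(ii) if $h_1\ne0$ and $h_1h_2\ge0$, and index $2$ does otherwise. A solution must have $x_2=\operatorname{sgn}x_1$. The first inequality then gives $x_1=0$ if $x_1>0$, and $x_1=1$ if $x_1=0$. $\square$

Passing to the lift, with $K_i(x)\times[0,1]$ in Example 4, makes the operators of Examples 4 and 5 nondegenerate without creating solutions.

## 5. Final comments.

For fixed weakly compact convex constraints and finitely upper semicontinuous nondegenerate operators, the part of quasi-monotonicity that survives in a product is enough for existence. It can therefore replace net-lower sign-continuity in that setting. Theorem 2.4 does not contain the results of [4], which cover moving constraints, use a sign-type continuity, and impose no joint monotonicity condition. Example 4 shows that an additional hypothesis such as theirs is needed as soon as the constraints move.

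Two questions remain open. Example 3 has three factors, and we do not know whether nondegeneracy can be dropped for two. We also do not know whether continuity along segments of $C$ can replace finite upper semicontinuity in Theorem 2.5, as it can for monotone operators.

## REFERENCES

[1] E. ALLEVI, A. GNUDI, AND I. V. KONNOV, *Generalized vector variational inequalities over product sets*, Nonlinear Anal., 47 (2001), pp. 573–582.

[2] Q. H. ANSARI AND Z. KHAN, *Relatively B-pseudomonotone variational inequalities over product of sets*, J. Inequal. Pure Appl. Math., 4 (2003), Article 6.

[3] S. AREFIZADEH AND A. NEDIĆ, *Existence of Solutions for Non-monotone Variational Inequalities and Implications for Games*, preprint, arXiv:2512.16141, 2025.

[4] D. AUSSEL, K. CAO VAN, AND D. SALAS, *Quasi-variational inequality problems over product sets with quasi-monotone operators*, SIAM J. Optim., 29 (2019), pp. 1558–1577.

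[5] D. AUSSEL AND N. HADJISAVVAS, *On quasimonotone variational inequalities*, J. Optim. Theory Appl., 121 (2004), pp. 445–450.

[6] F. E. BROWDER, *Nonlinear monotone operators and convex sets in Banach spaces*, Bull. Amer. Math. Soc., 71 (1965), pp. 780–785.

[7] F. E. BROWDER, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann., 177 (1968), pp. 283–301.

[8] N. COSTEA, *Coupled Systems of Nonlinear Variational Inequalities and Applications*, preprint, arXiv:2207.07082, 2022.

[9] J.-P. CROUZEIX AND A. HASSOUNI, *Quasimonotonicity of separable operators and monotonicity indices*, SIAM J. Optim., 4 (1994), pp. 649–658.

[10] A. ĆWISZEWSKI AND W. KRYSZEWSKI, *A Spectral Approach to Fixed Points in Product Spaces*, preprint, arXiv:2610.22666, 2026.

[11] F. FACCHINEI AND C. KANZOW, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM J. Control Optim., 37 (1999), pp. 1150–1161.

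[12] F. FACCHINEI AND J.-S. PANG, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. I, Springer, New York, 2003.

[13] D. GALE AND H. NIKAIDÔ, *The Jacobian matrix and global univalence of mappings*, Math. Ann., 159 (1965), pp. 81–93.

[14] N. HADJISAVVAS AND S. SCHAIBLE, *Quasimonotone variational inequalities in Banach spaces*, J. Optim. Theory Appl., 90 (1996), pp. 95–111.

[15] P. HARTMAN AND G. STAMPACCHIA, *On some non-linear elliptic differential-functional equations*, Acta Math., 115 (1966), pp. 271–310.

[16] G. J. MINTY, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[17] I. V. KONNOV, *Relatively monotone variational inequalities over product sets*, Oper. Res. Lett., 28 (2001), pp. 21–26.

[18] J. MORÉ AND W. RHEINBOLDT, *On P- and S-functions and related classes of n-dimensional nonlinear mappings*, Linear Algebra Appl., 6 (1973), pp. 45–68.

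[19] J. B. ROSEN, *Existence and uniqueness of equilibrium points for concave n-person games*, Econometrica, 33 (1965), pp. 520–534.

*Correction to a citation.* The map $\kappa$ in Example 3 should be credited, in place of [13], to S. KAKUTANI, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo, 19 (1943), pp. 269–271. One may take $\kappa(p)=(\sqrt{1-\|p\|^2},p_0,p_1,\dots)$.
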